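# M-STATIONARITY OF A SMOOTHING SAA METHOD FOR STOCHASTIC PROGRAMS WITH SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS: SAMPLING NOISE IN PLACE OF LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* Primary: 90C15, 90C33, 90C46.

*Key words and phrases.* Sample average approximation, symmetric cone, complementarity constraints, M-stationarity, smoothing parameter.

**Abstract.** A smoothing sample average approximation (SAA) method is studied for stochastic programs with complementarity constraints over an arbitrary symmetric cone. For second-order cones, limits of its second-order stationary points are known to be M-stationary under linear independence and strict complementarity. We first remove strict complementarity: for $C^2$ data with integrable bounds, nondegeneracy of the limit suffices. We then remove linear independence as well, provided that the data are smooth enough, the random vector has a continuous part that moves the constraint in every direction, and the smoothing parameters $\varepsilon_N$ decay fast enough in the sample size $N$. Almost surely, the limits are then M-stationary in the Fritz John sense, and they are M-stationary if the multipliers are bounded or no abnormal multiplier exists. For polynomial data the decay condition is $\sum_N\sqrt N\varepsilon_N<\infty$. An example shows that this condition is sharp among nonincreasing sequences.

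## 1. Introduction

Let $K$ be the symmetric cone of an $m$-dimensional Euclidean Jordan algebra $\mathcal A$. Let $\xi$ be a random vector in $\mathbb R^q$ with law $\mu$, and write $z=(x,y)\in\mathcal Z:=\mathbb R^n\times\mathcal A$. We study the problem

$$\min\ \psi(z):=\mathbb E[f(z,\xi)]\qquad\text{s.t.}\qquad K\ni\Psi(z):=\mathbb E[F(z,\xi)]\ \perp\ y\in K. \tag{1}$$

Orthants, products of second-order cones and semidefinite cones are all covered.

Given i.i.d. samples $\xi^1,\xi^2,\dots$, let $\hat f_N$ and $\hat F_N$ be the averages of $f(\cdot,\xi^i)$ and $F(\cdot,\xi^i)$ over $i\le N$. The Chen–Harker–Kanzow–Smale (CHKS) smoothing of the projection $\Pi$ onto $K$ is

$$p_\varepsilon(w):=\tfrac12\big(w+\sqrt{w^2+4\varepsilon^2e}\big),$$

where $e$ is the identity of $\mathcal A$. For a deterministic positive sequence $\varepsilon_N\to0$, the smoothed SAA problem is

$$\min\ \hat f_N(z)\qquad\text{s.t.}\qquad\Phi_N(z):=y-p_{\varepsilon_N}\big(y-\hat F_N(z)\big)=0. \tag{2}$$

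For the orthant, Fukushima and Pang [8] and Scholtes [13] analysed limits of second-order stationary points of smoothed and relaxed problems under a linear independence constraint qualification (LICQ). Andreani et al. [1] treated a second-order augmented Lagrangian method, using LICQ when the multipliers are unbounded. Yan and Fukushima [16] obtained C-stationary limits for smoothing over symmetric cones. Zhang et al. [19] obtained M-stationary limits for CHKS smoothing over second-order cones. More recently, Liang et al. [11] and Hou et al. [9] studied deterministic augmented Lagrangian methods for second-order and semidefinite cones. The method of [9] reaches M-stationarity under a weak constraint qualification, but it keeps the nonsmooth complementarity set in every subproblem.

The closest result to ours is due to Chu et al. [3, Theorem 3.6]. There $K$ is a product of second-order cones, and KKT pairs of (2) satisfying the second-order necessary condition are assumed to converge, multipliers included. The limit is shown to be M-stationary almost surely under two further hypotheses. One is SOCMPCC-LICQ. The other is strict complementarity, meaning that no block has $\Psi_j(\bar z)=\bar y_j=0$.

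We prove the following about the same method, under the basic smoothness and integrability assumptions of [3].

- Strict complementarity and convergence of the multipliers can be deleted, SOCMPCC-LICQ can be replaced by nondegeneracy, which it implies, and $K$ can be any symmetric cone (Theorem 3.3).
- Nondegeneracy can be deleted too if the data are $C^k$, the noise satisfies Assumption 2 below, and $\sum_N\sqrt N\varepsilon_N^{1-\vartheta}<\infty$. Here $\vartheta=2(n+2m)/(k-2)$, and $\vartheta=0$ is allowed for polynomial data. The limits are then Fritz John M-stationary. They are M-stationary if, for instance, the multipliers converge as in [3] (Theorem 3.5).
- There is a polynomial problem satisfying Assumption 2 on which every nonincreasing sequence with $\sum_N\sqrt N\varepsilon_N=\infty$ fails. Almost surely, strict local minimizers of (2) then accumulate at a point that is not M-stationary (Theorem 4.1).

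The second result is related to the genericity of LICQ established by Scholtes and Stöhr [14]. In our setting, however, Problem (1) is fixed and may be degenerate, and nothing is added to (2). The only perturbation is the sampling error, which vanishes in the limit and must be compared quantitatively with $\varepsilon_N$.

Section 2 collects the algebraic and geometric tools. Section 3 proves the two convergence theorems, and Section 4 gives the example.

We write $\mathcal JH$ for the Jacobian of a map $H$ and $\nabla H$ for its adjoint. The largest eigenvalue of a self-adjoint operator $Q$ is $\lambda_{\max}(Q)$, and $[t]_+=\max\{t,0\}$. Cubes are closed and parallel to fixed orthonormal axes. Finally,

$$\Omega:=\{(a,b)\in K\times K\mid\langle a,b\rangle=0\},\qquad G(z):=(\Psi(z),y),\qquad\hat G_N(z):=(\hat F_N(z),y).$$

## 2. Preliminaries

We use the following standard facts on Euclidean Jordan algebras [7]. The operator $L_ah:=a\circ h$ is self-adjoint. The cone $K=\{h^2\mid h\in\mathcal A\}$ is self-dual, and $a\circ b=0$ for $(a,b)\in\Omega$. For invertible $a$ and $h$, the operator $U_a:=2L_a^2-L_{a^2}$ satisfies $U_aK=K$ and $(U_ah)^{-1}=U_{a^{-1}}h^{-1}$.

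Every $w$ has a spectral decomposition $w=\sum_i\lambda_ic_i$ in a Jordan frame $(c_i)$, and $\Pi(w)=\sum_i[\lambda_i]_+c_i$. The set of frames is compact. A frame determines the orthogonal Peirce decomposition $\mathcal A=\bigoplus_{i\le j}\mathcal A_{ij}$, whose projections depend continuously on the frame. Multiplication by $\sum_it_ic_i$ acts on $\mathcal A_{ij}=\mathcal A_{ji}$ as the scalar $(t_i+t_j)/2$.

For index sets $I,J$, put $\mathcal A_{IJ}:=\sum_{i\in I,j\in J}\mathcal A_{ij}$. Then $\mathcal A_{II}$ is a Euclidean Jordan algebra with frame $(c_i)_{i\in I}$. If $I\cap J=\emptyset$, then

$$\mathcal A_{II}\circ\mathcal A_{IJ}\subseteq\mathcal A_{IJ},\qquad\mathcal A_{II}\circ\mathcal A_{JJ}=\{0\}. \tag{3}$$

Define $g_\varepsilon(w):=(p_\varepsilon(w)-w,\ p_\varepsilon(w))$. If $(a,b)=g_\varepsilon(w)$, then $a$ and $b$ share the frame of $w$, and their eigenvalues satisfy

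$$a_ib_i=\varepsilon^2,\qquad a_i+b_i=\sqrt{\lambda_i^2+4\varepsilon^2},\qquad0<a_i-[-\lambda_i]_+=b_i-[\lambda_i]_+\le\varepsilon. \tag{4}$$

Thus $g_\varepsilon$ is a smooth parametrization of $\{(\varepsilon^2b^{-1},b)\mid b\in\operatorname{int}K\}$, with inverse $(a,b)\mapsto b-a$. To a triple $(\varepsilon,w,\sigma)$ with $\sigma\in\mathcal A$ we attach

$$P:=\mathcal Jp_\varepsilon(w),\qquad\Gamma:=\mathcal Jg_\varepsilon(w),\qquad\nu=(u,v):=(P\sigma,(I-P)\sigma),\qquad Q:=\nabla_w^2\langle\sigma,p_\varepsilon(w)\rangle. \tag{5}$$

Note that $\Gamma h=((P-I)h,Ph)$. Also, $Q$ is the Hessian of $\langle\nu,g_\varepsilon(\cdot)\rangle$ at $w$, with $\nu$ held fixed.

**Lemma 2.1.** *Let $(a,b)=g_\varepsilon(w)$.*

(i) *$P=L_{a+b}^{-1}L_b$, and $P$ acts on $\mathcal A_{ij}$ as the scalar*

$$P_{ij}=\frac{b_i+b_j}{a_i+a_j+b_i+b_j}\in(0,1).$$

*Hence $\|\Gamma\|\le1$, $\|\nu\|\le\|\sigma\|$, $\Gamma^*\nu=0$ and $a\circ u=b\circ v$.*

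(ii) *$\langle h,Qh\rangle=2\big\langle L_{a+b}^{-1}\sigma,\ ((I-P)h)\circ(Ph)\big\rangle$ for all $h\in\mathcal A$.*

(iii) *If $Q\preceq0$, then $u,v\in-K$.*

*Proof.* Put $S(t)=\sqrt{(w+th)^2+4\varepsilon^2e}$, so that $S(0)=a+b$. Differentiating $S(t)^2$ twice at $t=0$ gives

$$S\circ S'=w\circ h,\qquad S\circ S''=(h-S')\circ(h+S').$$

Since $S'=(2P-I)h$, the first identity gives the formula for $P$. The rest of (i) follows because $L_a$, $L_b$ and $P$ are scalar on each Peirce space. The second identity gives (ii), since $\langle h,Qh\rangle=\frac12\langle\sigma,S''\rangle$.

For (iii), fix $h\in\mathcal A$ and for small $t$ set

$$b(t)=U_{b^{1/2}}(e+th),\qquad a(t)=\varepsilon^2b(t)^{-1}=U_{a^{1/2}}(e+th)^{-1}.$$

Then $(a(t),b(t))=g_\varepsilon(w(t))$ with $w(t)=b(t)-a(t)$. Because $\Gamma^*\nu=0$,

$$2\langle u,U_{a^{1/2}}h^2\rangle=\frac{d^2}{dt^2}\Big|_{t=0}\langle\nu,g_\varepsilon(w(t))\rangle=\langle w'(0),Qw'(0)\rangle\le0.$$

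The vectors $U_{a^{1/2}}h^2$ exhaust $K$, so $u\in-K$. Exchanging the roles of $a$ and $b$ gives $v\in-K$. ∎

We also need three facts of semialgebraic geometry [6, Chapters 2, 3, 6 and 7].

**Lemma 2.2.** (i) *A set defined by a first-order formula in semialgebraic sets is semialgebraic. A semialgebraic set-valued map has a semialgebraic selection on its domain.*

(ii) *A semialgebraic map on $B\subseteq\mathbb R^m$ is $C^1$ on some open subset $B'$ of $\mathbb R^m$ such that $B'\subseteq B$ and $B\setminus B'$ has Lebesgue measure zero.*

(iii) *The fibres of a semialgebraic set under a coordinate projection have a uniformly bounded number of connected components.*

Let $\widehat N_\Omega$ and $N_\Omega$ denote the regular and the limiting normal cone to $\Omega$ [12].

**Definition 2.3.** A feasible point $\bar z$ of (1) is *Fritz John M-stationary* if there are $\tau\ge0$ and $\nu\in N_\Omega(G(\bar z))$, not both zero, such that

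$$\tau\nabla\psi(\bar z)+\nabla G(\bar z)\nu=0.$$

It is *M-stationary* if one can take $\tau=1$. The *no nonzero abnormal multiplier constraint qualification* (NNAMCQ) holds at $\bar z$ if no such pair has $\tau=0$.

The linear isomorphism $(a,b)\mapsto(b-a,b)$ maps $\Omega$ onto the graph of $\Pi$. Hence $(u,v)\in N_\Omega(a,b)$ if and only if $-u\in D^*\Pi(b-a)(-u-v)$, where $D^*$ is the limiting coderivative. Our M-stationarity is therefore that of [3, 19].

**Definition 2.4.** A feasible point $\bar z$ is *nondegenerate* if $\nu=(u,v)=0$ is the only solution of

$$\nabla G(\bar z)\nu=0,\qquad\Psi(\bar z)\circ u=\bar y\circ v.$$

Conditions of this type appear in [5, 9, 17]. For a product of second-order cones, the second equation forces $v_j=0$ when $\bar y_j$ is an interior point, and $u_j=0$ when $\Psi_j(\bar z)$ is an interior point. The first equation is then a linear relation among exactly the rows that SOCMPCC-LICQ in [3] requires to be independent. So SOCMPCC-LICQ implies nondegeneracy.

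## 3. Convergence of the smoothing SAA method to M-stationary points

The following is the basic assumption of [3]. It is in force throughout this section.

**Assumption 1.** The maps $f$ and $F$ are measurable in $\xi$, and they are $C^2$ in $z$ for almost every $\xi$. Every point of $\mathcal Z$ has a neighbourhood on which $f$, $F$ and their $z$-derivatives up to order two are bounded by an integrable function of $\xi$.

By [15, Theorems 7.44 and 7.48], $\psi$ and $\Psi$ are $C^2$, and almost surely

$$(\hat f_N,\hat F_N)\to(\psi,\Psi)\quad\text{locally uniformly, together with the first two derivatives.} \tag{6}$$

The sample size runs through a fixed infinite set $\mathcal N\subseteq\mathbb N$, the usual choice being $\mathcal N=\mathbb N$. Let $\mathcal L_N(z,\sigma):=\hat f_N(z)+\langle\sigma,\Phi_N(z)\rangle$. We call $(z,\sigma)$ a *second-order pair* of (2) if

$$\|\Phi_N(z)\|\le\varepsilon_N^2,\qquad\|\nabla_z\mathcal L_N(z,\sigma)\|\le\varepsilon_N^2,$$

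$$\langle d,\nabla_z^2\mathcal L_N(z,\sigma)d\rangle\ge-\varepsilon_N^2\|d\|^2\qquad\text{for all }d\in\ker\mathcal J\Phi_N(z).$$

Every KKT pair satisfying the second-order necessary condition is a second-order pair. A point $\bar z$ is a *second-order limit* if there are second-order pairs $(z_N,\sigma_N)$, indexed by an infinite subset of $\mathcal N$, with $z_N\to\bar z$. The null sets below do not depend on how these pairs are chosen.

For a second-order pair $(z,\sigma)$, put $w=y-\hat F_N(z)$ and $\tau=(1+\|\sigma\|)^{-1}$. Attach $P,\Gamma,\nu,Q$ to the triple $(\varepsilon_N,w,\tau\sigma)$ by (5). We call $Q$ the *curvature operator* of the pair. Let $\ell_N:=\tau\hat f_N+\langle\nu,\hat G_N\rangle$, with $\tau$ and $\nu$ held fixed, and let $W$ be the Jacobian of $y-\hat F_N(z)$. The chain rule gives

$$\tau\nabla_z\mathcal L_N=\nabla\ell_N,\qquad\tau\nabla_z^2\mathcal L_N=\nabla^2\ell_N-W^*QW.$$

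Moreover $\hat G_N(z)-g_{\varepsilon_N}(w)=(\Phi_N(z),\Phi_N(z))$. The equation $\mathcal J\hat G_N(z)d=\Gamma h$ implies $h=Wd$ and $\mathcal J\Phi_N(z)d=0$. Consequently

$$\|\hat G_N(z)-g_{\varepsilon_N}(w)\|\le2\varepsilon_N^2,\qquad\|\nabla\ell_N(z)\|\le\varepsilon_N^2, \tag{7}$$

$$\langle d,\nabla^2\ell_N(z)d\rangle-\langle h,Qh\rangle\ge-\varepsilon_N^2\|d\|^2\qquad\text{whenever }\mathcal J\hat G_N(z)d=\Gamma h. \tag{8}$$

Using the growth of curvature to determine the signs of multipliers is an idea from [8, 13, 19]. The next lemma carries it out for all symmetric cones by sorting the eigenvalues at the scale $\varepsilon_N$. The resulting partition parallels the description of the semidefinite limiting normal cone by Ding et al. [5].

**Lemma 3.1.** *Let $\varepsilon_N\to0$, $w_N\to\bar w$ and $\sigma_N\to\bar\sigma$. Attach $P_N,\Gamma_N,\nu_N,Q_N$ to $(\varepsilon_N,w_N,\sigma_N)$. Put $\bar b=\Pi(\bar w)$, $\bar a=\bar b-\bar w$ and $\mathcal A_0=\ker L_{\bar a+\bar b}$. Along a subsequence,*

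$$(P_N,\Gamma_N,\nu_N,\varepsilon_NQ_N)\to(\bar P,\bar\Gamma,\bar\nu,\bar Q),$$

*and the limits have the following properties.*

(i) *$\bar\Gamma(\mathcal A_0^\perp)=\{(-\bar a\circ h,\ \bar b\circ h)\mid h\in\mathcal A\}$.*

(ii) *$\langle h,\bar Qh\rangle$ depends only on the orthogonal projection of $h$ onto $\mathcal A_0$.*

(iii) *If $\bar Q\preceq0$, then $\bar\nu\in N_\Omega(\bar a,\bar b)$.*

*Proof.* Write $w_N=\sum_i\lambda_i^Nc_i^N$ and $(a_N,b_N)=g_{\varepsilon_N}(w_N)$. Pass to a subsequence along which all the scalars $P_{ij}^N$ converge and

$$c_i^N\to c_i,\qquad\lambda_i^N\to\bar\lambda_i,\qquad\lambda_i^N/\varepsilon_N\to t_i\in[-\infty,\infty].$$

Peirce spaces will refer to the limit frame $(c_i)$. Then $P_N\to\bar P$, and $\bar P$ is scalar on each $\mathcal A_{ij}$. Hence $\Gamma_N$ and $\nu_N$ converge as well.

Let $\beta:=\{i\mid t_i\text{ is finite}\}$, and let $\tilde\sigma$ be the component of $\bar\sigma$ in $\mathcal A_{\beta\beta}$. By (4),

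$$\varepsilon_NL_{a_N+b_N}^{-1}\sigma_N\ \to\ \chi:=\sum_{\substack{i\le j\\ i,j\in\beta}}\frac{2\,\bar\sigma_{ij}}{\sqrt{t_i^2+4}+\sqrt{t_j^2+4}}\in\mathcal A_{\beta\beta},$$

where $\bar\sigma_{ij}$ are the Peirce components of $\bar\sigma$. Lemma 2.1(ii) now shows that $\varepsilon_NQ_N\to\bar Q$, with

$$\langle h,\bar Qh\rangle=2\langle L_\chi(I-\bar P)h,\bar Ph\rangle. \tag{9}$$

(i) The identity $P_NL_{a_N+b_N}=L_{b_N}$ gives $\bar PL_{\bar a+\bar b}=L_{\bar b}$ in the limit. The range of $L_{\bar a+\bar b}$ is $\mathcal A_0^\perp$, and (i) follows.

(ii) Let $I_0,I_+,I_-$ be the sets of indices with $\bar\lambda_i$ zero, positive and negative, respectively. Then $\beta\subseteq I_0$, so $\chi\in\mathcal A_{I_0I_0}=\mathcal A_0$. By (3), $L_\chi$ preserves each of $\mathcal A_0$, $\mathcal A_{I_0I_+}$ and $\mathcal A_{I_0I_-}$, and it vanishes on the orthogonal complement of their sum. Further, $\bar P=I$ on $\mathcal A_{I_0I_+}$ and $\bar P=0$ on $\mathcal A_{I_0I_-}$. So only the $\mathcal A_0$-component of $h$ contributes to (9).

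(iii) Apply (5) inside the algebra $\mathcal A_{\beta\beta}$ to the triple $(1,\sum_{i\in\beta}t_ic_i,\tilde\sigma)$. By Lemma 2.1(i), (ii) and (9), the resulting operator and quadratic form are the restrictions of $\bar P$ and $\bar Q$ to $\mathcal A_{\beta\beta}$. Lemma 2.1(iii) therefore gives

$$\tilde u:=\bar P\tilde\sigma\in-K,\qquad\tilde v:=(I-\bar P)\tilde\sigma\in-K.$$

Both vectors lie in $\mathcal A_{\beta\beta}$, and both are zero if $\beta=\emptyset$. Define

$$a_N'=\sum_{i\notin\beta}[-\lambda_i^N]_+c_i,\qquad b_N'=\sum_{i\notin\beta}[\lambda_i^N]_+c_i.$$

Then $(a_N',b_N')\in\Omega$ and $(a_N',b_N')\to(\bar a,\bar b)$. For large $N$ the range of $L_{a_N'+b_N'}$ is $\mathcal A_{\beta\beta}^\perp$. Choose $\theta_N$ with $(a_N'+b_N')\circ\theta_N=\bar\sigma-\tilde\sigma$, and put

$$\nu_N':=(b_N'\circ\theta_N+\tilde u,\ \ a_N'\circ\theta_N+\tilde v).$$

If $(a_N'+\Delta a,\ b_N'+\Delta b)\in\Omega$, then $b_N'\circ\Delta a+a_N'\circ\Delta b=-\Delta a\circ\Delta b$. Since $a_N'$ and $b_N'$ are orthogonal to $\mathcal A_{\beta\beta}$,

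$$\langle\nu_N',(\Delta a,\Delta b)\rangle=-\langle\theta_N,\Delta a\circ\Delta b\rangle+\langle\tilde u,a_N'+\Delta a\rangle+\langle\tilde v,b_N'+\Delta b\rangle\le-\langle\theta_N,\Delta a\circ\Delta b\rangle.$$

Thus $\nu_N'\in\widehat N_\Omega(a_N',b_N')$.

It remains to show that $\nu_N'\to\bar\nu$. The vector $b_N'\circ\theta_N$ has no component in $\mathcal A_{\beta\beta}$. For $(i,j)\notin\beta\times\beta$, its component in $\mathcal A_{ij}$ is

$$\frac{b_i'+b_j'}{a_i'+a_j'+b_i'+b_j'}\,\bar\sigma_{ij},$$

where $a_i',b_i'$ are the eigenvalues of $a_N',b_N'$. By (4), these differ from the eigenvalues of $a_N,b_N$ by $O(\varepsilon_N)$. The denominator divided by $\varepsilon_N$ tends to infinity, so the fraction has the same limit as $P_{ij}^N$. Hence the first component of $\nu_N'$ tends to $\bar P\bar\sigma$. The two components add up to $\bar\sigma$, so $\nu_N'\to\bar\nu$. ∎

**Lemma 3.2.** *Fix a sample sequence for which (6) holds, and let $(z_N,\sigma_N)$ be second-order pairs with $z_N\to\bar z$. Put $w_N=y_N-\hat F_N(z_N)$ and $\tau_N=(1+\|\sigma_N\|)^{-1}$. Pass to a subsequence along which $(\tau_N,\tau_N\sigma_N)\to(\bar\tau,\bar\sigma)$, and apply Lemma 3.1 to $(\varepsilon_N,w_N,\tau_N\sigma_N)$. Then $G(\bar z)=(\bar a,\bar b)\in\Omega$, and $\bar\nu=(\bar u,\bar v)$ satisfies*

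$$\bar\tau\nabla\psi(\bar z)+\nabla G(\bar z)\bar\nu=0,\qquad\bar\tau+\|\bar u+\bar v\|=1,\qquad\bar a\circ\bar u=\bar b\circ\bar v,\qquad\langle\bar u,\bar v\rangle\ge0. \tag{10}$$

*Proof.* By (4), $g_{\varepsilon_N}(w_N)\to(\bar a,\bar b)$. Feasibility and the first equation then follow from (6) and (7). The second equation holds because $\bar u+\bar v=\bar\sigma$. The last two relations hold for each $N$ by Lemma 2.1(i), and they pass to the limit. ∎

**Theorem 3.3.** *Let $K$ be any symmetric cone, let Assumption 1 hold, and let $\varepsilon_N\to0$. Almost surely, every second-order limit is feasible for (1), and every nondegenerate second-order limit is M-stationary.*

*Proof.* We work in the setting of Lemma 3.2, which gives feasibility. Let $\bar z$ be nondegenerate. Then (10) forces $\bar\tau>0$. By Lemma 3.1(iii), it suffices to prove that $\bar Q\preceq0$.

By Lemma 3.1(i), the orthogonal complement of $\mathcal JG(\bar z)\mathcal Z+\bar\Gamma(\mathcal A_0^\perp)$ is the solution set of the system in Definition 2.4. Therefore

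$$\mathcal JG(\bar z)\mathcal Z+\bar\Gamma(\mathcal A_0^\perp)=\mathcal A\times\mathcal A. \tag{11}$$

Given $h_0\in\mathcal A$, use (11) to choose $d\in\mathcal Z$ and $h'\in\mathcal A_0^\perp$ with $\mathcal JG(\bar z)d=\bar\Gamma(h_0+h')$. The linear maps $(d,h)\mapsto\mathcal J\hat G_N(z_N)d-\Gamma_Nh$ converge to a map that is onto, again by (11). Hence their kernels contain vectors $(d_N,h_N)\to(d,h_0+h')$.

Insert these vectors in (8) and multiply by $\varepsilon_N$. The operators $\nabla^2\ell_N(z_N)$ are bounded by (6). Passing to the limit and using Lemma 3.1(ii), we obtain

$$\langle h_0,\bar Qh_0\rangle=\langle h_0+h',\bar Q(h_0+h')\rangle\le0.\qquad∎$$

Theorem 3.3 contains [3, Theorem 3.6]. Without nondegeneracy, (11) fails, and a direction of large positive curvature may be invisible to (8). We now show that sampling makes this event rare.

**Assumption 2** (at a point $\bar z$, of order $k\ge3$). There are an open neighbourhood $V$ of $\bar z$ and an open set $O\subseteq\mathbb R^q$ with the following properties.

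(a) On $O$, the law $\mu$ dominates a measure with a continuous positive density.

(b) The maps $f$ and $F$ are $C^k$ on $V\times O$. For $\mu$-almost every $\xi$ they are $C^k$ in $z\in V$, and their $z$-derivatives up to order $k$ are bounded on $V$ by an integrable function $\kappa(\xi)$.

(c) The ranges of $\mathcal J_\xi F(\bar z,\xi)$, $\xi\in O$, together span $\mathcal A$.

Suppose that (a) and (b) hold, $O$ is connected and $\mu(O)=1$. Then (c) fails exactly when $\langle u,F(\bar z,\xi)\rangle$ is almost surely constant for some $u\ne0$. If second moments exist, (c) thus says that *the covariance of $F(\bar z,\xi)$ is nonsingular*. The assumption places no rank condition on $\mathcal J\Psi(\bar z)$, and it requires no noise in the objective.

The key estimate is deterministic. It concerns polynomial problems that depend on a parameter $s\in\mathbb R^m$.

**Lemma 3.4.** *Fix an integer $D\ge1$ and numbers $M\ge1$ and $\eta>0$. There are $C_0,\bar\varepsilon>0$, depending only on $D,M,\eta,n$ and $\mathcal A$, for which the following holds.*

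*Let $0<\varepsilon\le\bar\varepsilon$, and let $Z\subset\mathcal Z$ and $S\subset\mathbb R^m$ be cubes of side at most $2$. Let $(\mathbf f,\mathbf F):\mathcal Z\times\mathbb R^m\to\mathbb R\times\mathcal A$ be a polynomial map of degree at most $D$. Suppose that on $Z\times S$ its first and second derivatives have norm at most $M$, and that $\mathcal J_s\mathbf F$ is invertible with $\|(\mathcal J_s\mathbf F)^{-1}\|\le M$. Put $\mathbf G=(\mathbf F,y)$.*

*Let $B$ be the set of those $s\in S$ for which there exist $z\in Z$, $w\in\mathcal A$, $\sigma\in\mathcal A$ with $\|\sigma\|\le1$, $\rho\in[0,1]$ and a linear map $E:\mathcal Z\to\mathcal A\times\mathcal A$ satisfying*

$$\|r_1\|\le M\varepsilon^2,\qquad\|r_2\|\le M\varepsilon^2,\qquad\|E\|\le M\varepsilon^2, \tag{12}$$

$$\langle d,\nabla_z^2\ell(z,s)d\rangle-\langle h,Qh\rangle\ge-M\varepsilon^2\|d\|^2\quad\text{whenever }(\mathcal J_z\mathbf G(z,s)+E)d=\Gamma h, \tag{13}$$

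$$\varepsilon\lambda_{\max}(Q)\ge\eta. \tag{14}$$

*Here $\Gamma,\nu,Q$ are attached to $(\varepsilon,w,\sigma)$, and*

$$\ell:=\rho^2\mathbf f+\langle\nu,\mathbf G\rangle,\qquad r_1:=\mathbf G(z,s)-g_\varepsilon(w),\qquad r_2:=\nabla_z\ell(z,s).$$

*Then, for all probability densities $\pi_1,\dots,\pi_m$ on $\mathbb R$,*

$$\int_B\pi_1(s_1)\cdots\pi_m(s_m)\,ds\le C_0\,\varepsilon\sum_{l=1}^m\|\pi_l\|_\infty.$$

*Proof.* We select a solution of (12)–(14) for each $s\in B$. We show that it has bounded variation along lines, and that it moves at speed at least of order $1/\varepsilon$. The letter $C$ denotes constants that depend only on $D,M,\eta,n$ and $\mathcal A$.

*Step 1: bounded variation.* Treat $\varepsilon$, the vertices of the cubes and the coefficients of $(\mathbf f,\mathbf F)$ as parameters. The map $(\varepsilon,w)\mapsto p_\varepsilon(w)$ and its derivatives are semialgebraic. So the conditions defining $B$ are semialgebraic in the variables and parameters jointly. By Lemma 2.2(i), we can choose $(z,w,\sigma,\rho,E)$ as a semialgebraic function of the parameters and of $s\in B$. Put

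$$Y(s):=(z,\ \rho,\ \nu,\ r_1/\varepsilon^2,\ r_2/\varepsilon^2).$$

Each coordinate of $Y$ takes its values in an interval of length $2M$. For fixed parameters, let $B'\subseteq B$ be the open set of Lemma 2.2(ii) on which the selection is $C^1$.

Restrict a coordinate of $Y$ to a line $\Lambda$ parallel to the $l$-th axis. By Lemma 2.2(iii), each of its level sets has at most $C$ components, uniformly in the line and the parameters. A point of $B'\cap\Lambda$ at which the derivative along $\Lambda$ is nonzero is isolated in its level set. The one-dimensional area formula therefore gives

$$\int_{B'\cap\Lambda}\|\partial_lY\|\,ds_l\le C. \tag{15}$$

*Step 2: large speed.* We claim that there is $c\in(0,1]$ such that, for all sufficiently small $\varepsilon$,

$$\max_l\|\partial_lY(s)\|>c/\varepsilon\qquad\text{for every }s\in B'. \tag{16}$$

Let $\varepsilon\le c\le1$, and suppose that (16) fails at some $s$. The constants in this step do not depend on $c$. A dot denotes the derivative of the selection in a direction $\dot s\in\mathbb R^m$. Then

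$$\|\dot z\|+|\dot\rho|+\|\dot\nu\|\le C\frac c\varepsilon\|\dot s\|,\qquad\|\dot r_1\|+\|\dot r_2\|\le C\varepsilon\|\dot s\|. \tag{17}$$

Write $A=\mathcal J_z\mathbf G$, $H=\nabla_z^2\ell$ and $R=\mathcal J_s\nabla_z\ell$, where $\rho$ and $\nu$ are held fixed in these partial derivatives. All three have norm at most $C$. Differentiating the definitions of $r_1,r_2$ and the identity $\Gamma^*\nu=0$ along the selection yields

$$\begin{aligned}A\dot z+\mathcal J_s\mathbf G\,\dot s-\Gamma\dot w&=\dot r_1,\\ H\dot z+A^*\dot\nu+R\dot s+2\rho\dot\rho\,\nabla_z\mathbf f&=\dot r_2,\\ Q\dot w+\Gamma^*\dot\nu&=0.\end{aligned} \tag{18}$$

By (14), there is a unit vector $h_0$ with $\langle h_0,Qh_0\rangle\ge\eta/\varepsilon$. Consider the following linear equation in the unknowns $d_0=(0,y_0)\in\mathcal Z$ and $\dot s$:

$$Ad_0+\mathcal J_s\mathbf G\,\dot s+\big[E(d_0-\dot z)-\dot r_1\big]=\Gamma h_0. \tag{19}$$

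Without the bracket, its left side is $(\mathcal J_y\mathbf F\,y_0+\mathcal J_s\mathbf F\,\dot s,\ y_0)$. This is an invertible linear function of $(y_0,\dot s)$ whose inverse has norm at most $C$. By (12) and (17), the bracket is a linear function of $(y_0,\dot s)$ of norm at most $C\varepsilon$. So for small $\varepsilon$, (19) has a solution with $\|d_0\|+\|\dot s\|\le C$.

Fix this solution, and set

$$X_0=(d_0,h_0),\qquad\dot X=(\dot z,\dot w),\qquad X=(d,h):=X_0-\dot X.$$

Then $\|d\|\le Cc/\varepsilon$. Equation (19) and the first line of (18) give $(A+E)d=\Gamma h$, so $X$ is admissible in (13). Define the symmetric bilinear form

$$\mathcal B\big((d',h'),(d'',h'')\big):=\langle d',Hd''\rangle-\langle h',Qh''\rangle.$$

By (13), $\mathcal B(X,X)\ge-C$. For any $X'=(d',h')$, the last two lines of (18) give

$$\mathcal B(\dot X,X')=\langle\dot r_2-R\dot s,d'\rangle-\langle\dot\nu,Ad'-\Gamma h'\rangle-2\dot\rho\,\rho\langle\nabla_z\mathbf f,d'\rangle. \tag{20}$$

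Since $\|X_0\|\le C$, we get $|\mathcal B(\dot X,X_0)|\le Cc/\varepsilon$.

Now take $X'=X$ in (20). The first term is at most $Cc/\varepsilon$ in absolute value. So is the second, because $\|Ad-\Gamma h\|=\|Ed\|\le C$. For the third, $\Gamma^*\nu=0$ implies

$$\rho^2\langle\nabla_z\mathbf f,d\rangle=\langle r_2,d\rangle-\langle\nu,Ad\rangle=\langle r_2,d\rangle+\langle\nu,Ed\rangle,$$

which is at most $C\varepsilon^2\|d\|$ in absolute value. Multiplying by $|\langle\nabla_z\mathbf f,d\rangle|\le M\|d\|$ and taking square roots, we find

$$|\rho\langle\nabla_z\mathbf f,d\rangle|\le C\varepsilon\|d\|\le C.$$

Hence $|\mathcal B(\dot X,X)|\le Cc/\varepsilon$ as well. Combining these bounds and using $1\le c/\varepsilon$,

$$C-\frac\eta\varepsilon\ \ge\ \mathcal B(X_0,X_0)=\mathcal B(X,X)+\mathcal B(\dot X,X_0)+\mathcal B(\dot X,X)\ \ge\ -C\frac c\varepsilon.$$

Thus $\eta\le C_1c$, with $C_1$ independent of $c$. The choice $c=\min\{1,\eta/(2C_1)\}$ gives a contradiction and proves (16).

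*Step 3: conclusion.* By (16), the sets $B_l:=\{s\in B'\mid\|\partial_lY(s)\|>c/\varepsilon\}$ cover $B'$. By (15), each line parallel to the $l$-th axis meets $B_l$ in a set of length at most $C\varepsilon/c$. Integrating first in $s_l$, we see that the integral over $B_l$ is at most $(C\varepsilon/c)\|\pi_l\|_\infty$. Summing over $l$ completes the proof. ∎

To apply the lemma, we extract the parameter $s$ from the samples. Two known devices are used. The first splits off a smooth part of the law and estimates its logarithmic derivative, as in Bally and Caramellino [2]. The second replaces a smooth map by Taylor polynomials on small cubes, as in Yomdin's quantitative Sard theorem [18]. Set

$$\vartheta:=\begin{cases}0&\text{if $f$ and $F$ are polynomials in }(z,\xi),\\[2pt] \dfrac{2(n+2m)}{k-2}&\text{otherwise,}\end{cases}$$

and consider the condition

$$\sum_{N\in\mathcal N}\sqrt N\,\varepsilon_N^{1-\vartheta}<\infty. \tag{21}$$

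For nonpolynomial data, (21) can hold only if $k>2(n+2m)+2$.

**Proposition 1.** *Suppose that Assumption 1 holds, Assumption 2 of order $k$ holds at $\bar z$, and (21) holds. Then there is a cube $Z$ centred at $\bar z$ with the following property. Almost surely, for every $\eta>0$ and all sufficiently large $N\in\mathcal N$, the curvature operator of every second-order pair $(z,\sigma)$ with $z\in Z$ satisfies $\varepsilon_N\lambda_{\max}(Q)<\eta$.*

*Proof.* *Step 1: a representation of the samples.* By Assumption 2(c), there are points $\xi_l^*\in O$ and unit vectors $\zeta_l\in\mathbb R^q$, $l=1,\dots,m$, such that the vectors $\mathcal J_\xi F(\bar z,\xi_l^*)\zeta_l$ form a basis of $\mathcal A$. Let $O_l$ be the closed ball of radius $4\delta$ about $\xi_l^*$. Let $Z\subset V$ be a cube centred at $\bar z$, of side at most $2$. By continuity, we can take $\delta>0$ and $Z$ so small that $O_l\subset O$ and that all matrices whose $l$-th column lies in

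$$\operatorname{conv}\{\mathcal J_\xi F(z,\xi)\zeta_l\mid z\in Z,\ \xi\in O_l\},\qquad l=1,\dots,m, \tag{22}$$

have uniformly bounded inverses.

Let $\pi(t)=\frac{15}{16}[1-t^2]_+^2$. This is a $C^1$ probability density, and

$$\int_{-1}^1\pi'=0,\qquad\int_{-1}^1(\pi')^2/\pi=10.$$

Let $t$ have density $\pi$, and let $\omega$ be independent of $t$ and uniform on the unit ball of $\mathbb R^q$. The law $\mu_l$ of $\xi_l^*+\delta(\omega+t\zeta_l)$ has a bounded density supported in $O_l$. By Assumption 2(a), there are $\alpha\in(0,1/m)$ and a probability measure $\mu_0$ such that

$$\mu=(1-m\alpha)\mu_0+\alpha\sum_{l=1}^m\mu_l.$$

We may therefore generate each sample $\xi^i$ by first drawing a label in $\{0,\dots,m\}$ with these weights. For label $0$ we draw $\xi^i$ from $\mu_0$. For label $l\ge1$ we set $\xi^i=\xi_l^*+\delta(\omega_i+t_i\zeta_l)$, with an independent copy $(\omega_i,t_i)$ of $(\omega,t)$. The law of the sample sequence is unchanged.

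Fix $N$, and let $T_l$ be the set of $i\le N$ with label $l$. Let $\mathcal E_N$ be the event that

$$|T_l|\ge\frac{\alpha N}2\quad(l=1,\dots,m),\qquad\frac1N\sum_{i\in T_0}\kappa(\xi^i)\le\mathbb E[\kappa(\xi)]+1.$$

By the strong law of large numbers, almost surely $\mathcal E_N$ holds for all large $N$. On $\mathcal E_N$, put

$$s_l:=t_{\min T_l},\qquad t_i':=t_i-s_l\qquad(i\in T_l,\ l\ge1).$$

Let $\mathcal G_N$ be the $\sigma$-field generated by the labels, the samples with label $0$, the $\omega_i$ and the $t_i'$, for $i\le N$. Then $\mathcal E_N\in\mathcal G_N$. On $\mathcal E_N$ and conditionally on $\mathcal G_N$, the variables $s_1,\dots,s_m$ are independent. Their conditional densities $\pi_l$ are proportional to $\prod_{i\in T_l}\pi(t_i'+\cdot)$. These are $C^1$ with compact support, so

$$\|\pi_l\|_\infty\le\frac12\int|\pi_l'|=\frac12\,\mathbb E\Big[\,\Big|\sum_{i\in T_l}\frac{\pi'(t_i)}{\pi(t_i)}\Big|\ \Big|\ \mathcal G_N\Big].$$

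Given the labels alone, the summands are independent, with mean $0$ and variance $10$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[1_{\mathcal E_N}\|\pi_l\|_\infty\big]\le2\sqrt N. \tag{23}$$

*Step 2: the averages as functions of $s$.* Condition on $\mathcal G_N$ and work on $\mathcal E_N$. For $s\in[-1,1]^m$, define $\tilde f(z,s)$ and $\tilde F(z,s)$ as the sample averages in which $\xi^i$, for $i\in T_l$ and $l\ge1$, is replaced by

$$\xi_l^*+\delta\big(\omega_i+(t_i'+s_l)\zeta_l\big)\in O_l.$$

At the realized value of $s$, these maps equal $\hat f_N$ and $\hat F_N$. By Assumption 2(b), their derivatives up to order $k$ on $Z\times[-1,1]^m$ are bounded by a deterministic constant independent of $N$. The $l$-th column of $\mathcal J_s\tilde F$ is $\delta|T_l|/N$ times an element of (22). Hence $(\mathcal J_s\tilde F)^{-1}$ obeys such a bound too.

Write $\varepsilon=\varepsilon_N$, with $N$ large. For polynomial data, take $(\mathbf f,\mathbf F)=(\tilde f,\tilde F)$ on the single piece $Z\times[-1,1]^m$. Its degree is bounded independently of $N$. Otherwise, subdivide both factors into cubes of side at most $\varepsilon^{2/(k-2)}$. The total dimension is $n+2m$, so at most $C\varepsilon^{-\vartheta}$ products of cubes are needed. On each product, let $(\mathbf f,\mathbf F)$ be the Taylor polynomial of $(\tilde f,\tilde F)$ of degree $k-1$ at the centre.

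In both cases, $(\mathbf f,\mathbf F)$ and $(\tilde f,\tilde F)$ differ on the piece by at most $C\varepsilon^2$, and so do their first and second derivatives. Thus the hypotheses of Lemma 3.4 hold on every piece, with deterministic $D$ and $M$ independent of $N$.

*Step 3: the probability estimate.* Fix $\eta>0$. Let $\mathcal D_N$ be the event that some second-order pair $(z,\sigma)$ with $z\in Z$ has $\varepsilon_N\lambda_{\max}(Q)\ge\eta$. This event is measurable. Indeed, the existence of such a $\sigma$ is a semialgebraic condition on $z$ and the 2-jet of $(\hat f_N,\hat F_N)$ at $z$. Semialgebraic sets are countable unions of compact sets, and the jet is continuous in $z$ and measurable in the samples.

Suppose that $\mathcal D_N\cap\mathcal E_N$ occurs, with pair $(z,\sigma)$. Choose a piece containing $(z,s)$, and set

$$w=y-\hat F_N(z),\qquad\rho^2=(1+\|\sigma\|)^{-1},\qquad E=\mathcal J\hat G_N(z)-\mathcal J_z\mathbf G(z,s).$$

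By (7), (8) and the approximation bounds, $(z,w,\rho^2\sigma,\rho,E)$ satisfies (12)–(14), provided that the fixed constant $M$ was chosen large enough. So $s$ lies in the set $B$ of that piece. We apply Lemma 3.4 conditionally on $\mathcal G_N$, add over the pieces, and use (23). For all large $N$ this gives

$$\mathbb P(\mathcal D_N\cap\mathcal E_N)\le C\sqrt N\,\varepsilon_N^{1-\vartheta}.$$

By (21) and the Borel–Cantelli lemma, almost surely $\mathcal D_N\cap\mathcal E_N$, and hence $\mathcal D_N$, occurs for only finitely many $N\in\mathcal N$. Taking $\eta=1,\frac12,\frac13,\dots$ finishes the proof. ∎

**Theorem 3.5.** *Let $K$ be any symmetric cone and let $k\ge3$. Suppose that Assumption 1 and (21) hold. Then, almost surely, every second-order limit $\bar z$ at which Assumption 2 of order $k$ holds is Fritz John M-stationary for (1). Such a point is M-stationary if any one of the following holds:*

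(i) *the multipliers $\sigma_N$ are bounded along some sequence of second-order pairs with $z_N\to\bar z$;*

(ii) *NNAMCQ holds at $\bar z$;*

(iii) *$\langle h,\mathcal J_y\Psi(\bar z)h\rangle>0$ for all $h\ne0$.*

*Proof.* The set of points at which Assumption 2 of order $k$ holds is deterministic. It is covered by the interiors of countably many cubes from Proposition 1. Fix a sample sequence for which (6) holds and the conclusion of Proposition 1 holds for each of these cubes. This excludes only a null set.

Let $\bar z$ be as in the statement, and apply Lemma 3.2. The points $z_N$ eventually lie in one of the cubes, so $\bar Q\preceq0$. By Lemma 3.1(iii), $\bar\nu\in N_\Omega(G(\bar z))$. Together with (10), this is Fritz John M-stationarity.

It remains to show that $\bar\tau>0$ in each of the three cases. In case (i), we start from the sequence with bounded multipliers, and $\tau_N$ stays away from zero. In case (ii), the claim is the definition of NNAMCQ. In case (iii), suppose that $\bar\tau=0$. Then $\mathcal J_y\Psi(\bar z)^*\bar u+\bar v=0$, and (10) gives

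$$\langle\bar u,\mathcal J_y\Psi(\bar z)\bar u\rangle=-\langle\bar u,\bar v\rangle\le0.$$

Hence $\bar u=\bar v=0$, which contradicts $\bar\tau+\|\bar u+\bar v\|=1$. ∎

Condition (i) is already part of the hypotheses of [3, Theorem 3.6]. So under Assumption 2 and (21), that theorem remains true with both SOCMPCC-LICQ and strict complementarity deleted.

**Corollary 1.** *Let Assumption 1 hold, and let Assumption 2 hold at every point and for every order $k$. Take $\varepsilon_N=N^{-\gamma}$. The conclusions of Theorem 3.5 hold if $\mathcal N=\mathbb N$ and $\gamma>3/2$. They also hold if $\mathcal N=\{2^j\mid j\in\mathbb N\}$ and $\gamma>1/2$.*

*Proof.* Choose $k$ so large that $\gamma(1-\vartheta)$ exceeds $3/2$ in the first case, or $1/2$ in the second. Then (21) holds. ∎

## 4. An illustration of sharpness

One problem shows that the series condition for polynomial data and both exponents in Corollary 1 are best possible.

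**Example 1.** Let $n=1$ and $K=\mathbb R_+^2$, and let $\xi$ be standard normal in $\mathbb R^2$. Take

$$f=x^2+x-6y_1+2y_2,\qquad F=(y_1-x-\xi_1,\ \ y_2-2x-\xi_2). \tag{24}$$

The data are polynomial, Assumptions 1 and 2 hold everywhere, and $\mathcal J_y\Psi=I$. The feasible set of (1) is given by $y=([x]_+,2[x]_+)$, and on it the objective equals $x^2-|x|$. So the origin is a strict local maximizer.

The origin is not M-stationary. A multiplier there would have to satisfy

$$u_1+2u_2=1,\qquad u_1+v_1=6,\qquad u_2+v_2=-2,$$

and, for each $i$, either $u_iv_i=0$ or $u_i,v_i<0$. The second equation then forces $u_1\in\{0,6\}$, and the third forces $u_2\in[-2,0]$. The first gives $u_1\in[1,5]$, a contradiction.

**Theorem 4.1.** *Consider Example 1 with $\mathcal N=\mathbb N$ and a nonincreasing sequence $\varepsilon_N\to0$.*

(i) *If $\sum_N\sqrt N\varepsilon_N<\infty$, then almost surely every second-order limit is M-stationary.*

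(ii) *If $\sum_N\sqrt N\varepsilon_N=\infty$, then almost surely there are strict local minimizers of (2), for infinitely many $N$, that converge to the origin. With the constant multiplier $\sigma=(6,-2)$, they satisfy the KKT and second-order necessary conditions exactly.*

*Proof.* Part (i) follows from Theorem 3.5(iii).

For (ii), let $\bar\xi=(\bar\xi_1,\bar\xi_2)$ be the mean of the first $N$ samples, and write $\varepsilon=\varepsilon_N$. The constraint in (2) reads

$$y_1=p_\varepsilon(x+\bar\xi_1),\qquad y_2=p_\varepsilon(2x+\bar\xi_2).$$

Substitute $x=2\varepsilon t-\bar\xi_1$, and put $\Delta_N=(\bar\xi_2-2\bar\xi_1)/(2\varepsilon)$. Up to an additive constant, the reduced objective is $2\varepsilon$ times

$$2\varepsilon t^2-2\bar\xi_1t-3\sqrt{t^2+1}+\sqrt{(2t+\Delta_N)^2+1}.$$

For $(\varepsilon,\bar\xi_1,\Delta_N)=0$, this function has a critical point at $t=0$ with second derivative $1$. By the implicit function theorem, there is $\delta>0$ such that it has a strict local minimizer in $[-1,1]$ whenever $\varepsilon$, $|\bar\xi_1|$ and $|\Delta_N|$ are at most $\delta$.

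The corresponding point $z_N$ is a strict local minimizer of (2). It satisfies $\|z_N\|=O(\varepsilon_N+\|\bar\xi\|)$, which tends to zero almost surely. Since $\mathcal J_y\Phi_N=I$, the first- and second-order necessary conditions hold at $z_N$, with $\sigma=(6,-2)$. It therefore suffices to show that almost surely $|\Delta_N|\le\delta$ infinitely often.

This is a recurrence statement of the kind studied by Chung and Erdős [4], and we include a proof. The sum $S_N=\sum_{i\le N}(\xi_2^i-2\xi_1^i)/\sqrt5$ is a standard Gaussian random walk. Put

$$\delta_N=\min\{2\delta\varepsilon_N/\sqrt5,\ N^{-1/2}\},\qquad\alpha_N=\sqrt N\delta_N\le1,\qquad A_N=\{|S_N|\le N\delta_N\}.$$

The event $A_N$ implies $|\Delta_N|\le\delta$. The sequence $\delta_N$ is nonincreasing, and $\Sigma_T:=\sum_{N\le T}\alpha_N\to\infty$. Bounds on the Gaussian density and independence of increments give

$$\frac{\alpha_N}3\le\mathbb P(A_N)\le\alpha_N,\qquad\mathbb P(A_J\cap A_N)\le\alpha_J\frac{N\delta_N}{\sqrt{N-J}}\quad(J<N).$$

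For $N\ge2J$, the last fraction is at most $\sqrt2\,\alpha_N$. For the remaining $N$, monotonicity gives

$$\sum_{J<N<2J}\frac{N\delta_N}{\sqrt{N-J}}\le4J^{3/2}\delta_J\le6\Sigma_J.$$

Hence $\sum_{J,N\le T}\mathbb P(A_J\cap A_N)\le\Sigma_T+15\Sigma_T^2$. Since $\sum_N\mathbb P(A_N)=\infty$, the Kochen–Stone inequality [10] applies and yields

$$\mathbb P(A_N\text{ infinitely often})\ \ge\ \limsup_{T\to\infty}\frac{\big(\sum_{N\le T}\mathbb P(A_N)\big)^2}{\sum_{J,N\le T}\mathbb P(A_J\cap A_N)}\ \ge\ \frac1{135}.$$

This event is invariant under finite permutations of the samples. By the Hewitt–Savage zero–one law, it has probability one. ∎

In particular, $\varepsilon_N=N^{-\gamma}$ fails for $\mathcal N=\mathbb N$ when $0<\gamma\le3/2$. If $\mathcal N=\{2^j\mid j\in\mathbb N\}$ and $0<\gamma\le1/2$, then $\mathbb P(A_N)$ is bounded away from zero. So $A_N$ occurs for infinitely many $N\in\mathcal N$ with positive probability, and hence almost surely by the same zero–one law.

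Assumption 2(c) cannot be omitted either. If $\xi_2$ is replaced by $2\xi_1$ in (24), then $\Delta_N=0$ for all $N$. The origin is then almost surely a second-order limit for every sequence $\varepsilon_N\to0$.

## 5. Conclusion

Over any symmetric cone and under Assumption 1, nondegenerate second-order limits of the CHKS smoothing SAA method are almost surely M-stationary, with no strict complementarity. Under the smoothness and noise conditions of Assumption 2 and the decay condition (21), nondegeneracy is not needed for Fritz John M-stationarity, and bounded multipliers or NNAMCQ then give M-stationarity. For polynomial data and nonincreasing parameters, $\sum_N\sqrt N\varepsilon_N<\infty$ is exactly the condition under which this guarantee holds for the whole class. For general infinitely smooth data we have determined the critical exponent, but not whether the same series condition suffices.
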